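# Which node links are sharp on every digraph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cardinality-indexed network formulation, every arc is a disjunctive block with one term per level, and every node links the levels of its arcs. We ask which families of node links make the formulation sharp on every digraph. For open, locally exact blocks that satisfy Anjum's midpoint inequality, this means that the node-wise relaxation is exact for all separable convex level costs. Two such families are classical: sublattices and generalized polymatroids. We show that there are others. For each integer $d\ge1$ we define an exchange property in which levels move in steps of $d$, and prove that links having it for a common $d$ are sharp on every digraph. For $d\ge2$ this covers links that count vehicles of capacity $d$. Our main result is that the list is then complete for families that contain the bands, are closed under reversal, and consist of gap-free links, as all links defined by linear inequalities do. With $L$ levels there are exactly $L$ maximal sharp families of this kind, and two of them are ideal. If blocks may also close and the bands include the closed level, such a family is sharp only if it is ideal.

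*Keywords:* Ideal and sharp formulations, Cardinality-indexed formulation, Convex order, Exchange property, Generalized polymatroid, Network flow

## 1. Introduction

A cardinality-indexed formulation gives each resource one copy for every *level*, or number of items served, and then links the levels of different resources. Anjum [1] determines when such a formulation is ideal and when it is sharp in the sense of [2]. If the blocks are locally exact, it is ideal exactly when the relaxation of the links is exact for all level costs. If the blocks also satisfy a midpoint inequality, it is sharp exactly when that relaxation is exact for all *convex* level costs.

These criteria apply to one coupling at a time. In network design, however, the blocks are arcs, and a few types of link are repeated at the nodes of a graph that changes with the instance. This paper therefore asks: *which types of node link can be combined on an arbitrary digraph without losing sharpness, and how many more can be used than if the formulation must be ideal?*

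Two answers are classical. Links that are sublattices give integral relaxations [3], [1, Prop. 1]. Links that are generalized polymatroids, such as flow conservation, are exact for convex costs [4, 5, 6]. One might expect these to be the only possibilities, but they are not.

**Main result: one sharp family for each step length.** We introduce *$d$-exchange*. From an admissible tuple of levels one must be able to move any arc $d$ levels towards another admissible tuple, or all the way if that is nearer, compensating in the same manner on at most one other arc. The case $d=1$ gives generalized polymatroids. Links that have $d$-exchange for a common $d$ are sharp on every digraph whose blocks are open (Theorem 1).

Conversely, consider a family that contains the bands $c\le \ell'-\ell\le c'$, is closed under reversal of arcs, and consists of gap-free links. If it is sharp on every digraph, then all its links are sublattices, or all have $d$-exchange for a common $d$ (Theorem 2). Only the sublattices and the largest step length give ideal formulations.

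**Consequences.** Under these assumptions, sharpness on every digraph can be tested in polynomial time from the lists of admissible tuples, and $L$ levels give exactly $L$ maximal families (Corollary 1). With at least four levels, flow conservation forces $d=1$. Letting a block enter arbitrarily many links leaves only the sublattices (Corollary 2). For $d$-exchange links, optimality is certified by arc prices that are linear up to a term of period $d$ (Corollary 3).

**Relation to earlier work.** *Linked blocks.* We use [1] to translate statements about level costs into statements about formulations. Its concluding section asks when count chains that share blocks have an integral coupling. We allow arbitrary node links and ask for exactness on all digraphs.

*Polymatroids and equilibria.* The closest converse we know is due to Frank, Király, Pap and Pritchard [7]: no class of polyhedra larger than the integral generalized polymatroids has integral pairwise intersections. Classes with such intersection properties are described through unimodularity in [8, 9]. These results take convex hulls in the space of counts, which corresponds to linear prices. Level variables permit nonlinear prices, and the links we find for $d\ge2$ need not even contain the integer points of their convex hulls. In trading networks, the two classical families correspond to full substitutes [10] and to complements [11]. The conflict between substitutes and complements used in Lemma 4 goes back to [12].

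*Constraint languages.* When a variable may occur in any number of constraints, exactness of the local relaxation is characterized by fractional polymorphisms [13]. That theory relies on copying variables and does not apply when each variable occurs at most twice; see [14] for the corresponding feasibility problem.

*Techniques.* Lemma 3 adapts the shortest-cycle argument of weighted matroid intersection [15, Ch. 41] to cycles that might meet an arc at several levels. Lemma 2 uses a greedy choice familiar from jump systems [16]. Convexity in steps of $d$ appears in inventory theory with batch ordering [17], and a related periodic convexity holds for integer programming value functions [18].

## 2. Setting

The levels are $\Lambda=\{1,\dots,L\}$ with $L\ge2$, so all blocks are open. The closed level $0$ is treated in Theorem 2(c).

A *link* is a nonempty set $R\subseteq\Lambda^I$ of *tuples*, where each element of the finite set $I$ is an *in-port* or an *out-port*. Its *reverse* has the same tuples with the two port types interchanged. Let $Y(R)$ be the set of lists $(p_i)_{i\in I}$ of marginals of probability distributions on $R$.

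A *network* over a family $\Gamma$ of links has finitely many nodes, each carrying a link of $\Gamma$. Every port belongs to exactly one *arc*. An arc joins an out-port to an in-port, or has only one port and is called *loose*. Loops and parallel arcs are allowed. A *profile* gives every arc a level so that each node sees a tuple of its link. As in [1], we consider only networks that have a profile.

Each arc $r$ has a level distribution $y_r$ on $\Lambda$. The coupling $\mathcal P$ consists of all $y=(y_r)_r$ whose restriction to the ports of each node lies in the corresponding $Y(R)$. The profile hull $Y\subseteq\mathcal P$ is the convex hull of the level indicator vectors of the profiles. The network is *exact* for level costs $h=(h_r)_r$ if
$$\min_{y\in\mathcal P}h\cdot y=\min_{y\in Y}h\cdot y .$$

Suppose that each arc carries a cardinality-indexed block that is locally exact and satisfies the midpoint inequality (M) of [1]; items of equal weight are an example. By [1, Thms. 1 and 2, Lemma 2], the resulting formulation is ideal if and only if $\mathcal P=Y$. It is sharp if and only if the network is exact whenever every $h_r$ is convex on $\Lambda$. We call the network *ideal* or *sharp* accordingly, and we call $\Gamma$ ideal or sharp if every network over $\Gamma$ is.

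A *band* is a link $\{(a;b)\in\Lambda^2: c\le b-a\le c'\}$ with in-port $a$ and out-port $b$. Bands include equality and the order constraints. A link is a *sublattice* if it is closed under componentwise minimum and maximum. It is *gap-free* if, whenever two of its tuples differ in only one port, it contains every tuple between them. Every link defined by linear inequalities in the levels is gap-free.

In a change $x\to x'$ between tuples, port $i$ is *positive* if it increases the net outflow: it is an out-port with $x'_i>x_i$, or an in-port with $x'_i<x_i$. It is *negative* if it decreases the net outflow. The change is *elementary* if it has at most one positive and at most one negative port.

**Definition 1.** Let $d\ge1$. The *step* from $x$ towards $x'$ at port $i$ is
$$\delta_i=\operatorname{sign}(x'_i-x_i)\,\min\{d,|x'_i-x_i|\}.$$
A link $R$ has *$d$-exchange* if, for all $x,x'\in R$ and every $i$ with $\delta_i\neq0$,
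$$x+\delta_ie_i\in R\qquad\text{or}\qquad x+\delta_ie_i+\delta_je_j\in R \tag{1}$$
for some port $j$, the *partner* of $i$, whose sign in $x\to x'$ is opposite to that of $i$.

This property survives reversal and restriction to a box. After the in-ports are negated, the links with 1-exchange are the sets of integer points of integral generalized polymatroids, also called M$^\natural$-convex sets [6].

We use one published fact. A family of 0/1 vectors that satisfies (1), with all ports out-ports, is a generalized matroid [19], and generalized matroids have the simultaneous exchange property [20]. Apply this to $R\cap\prod_i\{x_i,x'_i\}$, ordering each pair by net outflow. It gives:

**(S)** Let $R$ have $d$-exchange, let $x,x'\in R$ with $\|x-x'\|_\infty\le d$, and let $x_i\ne x'_i$. Then swapping the entries of $x$ and $x'$, either at $i$ alone or at $i$ and one port of opposite sign in $x\to x'$, gives two tuples of $R$.

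## 3. Sufficiency: exchange in steps of $d$

Call a cost $h_r$ *$d$-convex* if $h_r(a+d)-h_r(a)$ is nondecreasing in $a$. Convex costs are $d$-convex for every $d$, and all costs are $(L-1)$-convex. We show that $d$-exchange gives exactness for $d$-convex costs. Lemmas 1 and 2 contract a fractional solution into a box of side $d$, and Lemma 3 shows that the relaxation is integral in such a box.

Two distributions on $\Lambda$ are *equivalent* if they have the same mean and give the same mass to every residue class modulo $d$. A distribution is *narrow* if any two points of its support differ by at most $d$.

**Lemma 1.** *Every distribution $p$ on $\Lambda$ is equivalent to exactly one narrow distribution $N(p)$. Moreover, $h\cdot N(p)\le h\cdot p$ for every $d$-convex $h$.*

*Proof.* Among the distributions equivalent to $p$, minimize the cost $h$ and then the variance. Suppose the support of the minimizer contains $a$ and $b$ with $b-a>d$. Move a small mass from $a$ to $a+d$ and the same mass from $b$ to $b-d$. This preserves equivalence and lowers the variance. It does not raise the cost, because $a<b-d$. So the minimizer is narrow, and only uniqueness remains.

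For $t\in\mathbb Z$, let $\pi(t)$ be the mass that $p$ gives to the class of $t$. Choose $\Pi:\mathbb Z\to\mathbb R$ with $\Pi(t)-\Pi(t-1)=\pi(t)$, so that $\Pi(t+d)=\Pi(t)+1$. Let $q$ be narrow and equivalent to $p$, and let $a$ be the least point of its support. Then $q(a)\le\pi(a)$, and $q(t)=\pi(t)$ for $a<t<a+d$. Hence the distribution function of $q$ is $\Pi-\theta$ truncated to $[0,1]$, where $\theta=\Pi(a)-q(a)$. Any two functions of this form are pointwise ordered, so they coincide if the means agree. □

**Lemma 2.** *If $R$ has $d$-exchange and $(p_i)_i\in Y(R)$, then $(N(p_i))_i\in Y(R)$.*

*Proof.* Minimize the expectation of $\sum_ix_i^2$ over the distributions on $R$ whose marginals are equivalent to the $p_i$. By linear programming duality, every tuple in the support of an optimal distribution minimizes over $R$ one function $\sum_ig_i(x_i)$ of the form
$$g_i(a)=a^2+\lambda_ia+\pi_i(a\bmod d).$$
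By Lemma 1, it suffices to show that any two minimizers differ by at most $d$ in every port.

Suppose not. Among the pairs of minimizers $x,x'$ with $\|x-x'\|_\infty>d$, choose one with $\|x-x'\|_1$ least. Call port $i$ *near* if $|x_i-x'_i|\le d$, and put
$$u_i=g_i(x_i+\delta_i)-g_i(x_i),\qquad u'_i=g_i(x'_i-\delta_i)-g_i(x'_i).$$
At a near port $u_i+u'_i=0$. At any other port $u_i+u'_i=2d(d-|x_i-x'_i|)<0$. So the least of all the numbers $u_i,u'_i$ is some $-m<0$.

By symmetry, assume $u_i=-m$. Apply (1) from $x$ towards $x'$ at $i$. Since $x$ is a minimizer, $i$ needs a partner $j$, and $u_j\ge m$. But $u'_j\ge-m$ and $u_j+u'_j\le0$. Hence $j$ is near and $u'_j=-m$.

Now apply (1) from $x'$ towards $x$ at $j$. The same argument gives a near partner $k$ with $u'_k=m$. The resulting tuple is a minimizer, is closer to $x$, and differs from $x'$ only at near ports. This contradicts the choice of the pair. □

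The point of Lemma 2 is that $N(p_i)$ does not depend on the link. The two ends of an arc can therefore be contracted independently and will still agree.

**Lemma 3.** *Suppose that every link of a network has $d$-exchange, and that any two tuples of the same link differ by at most $d$ in every port. Then $\mathcal P=Y$.*

*Proof.* End each loose arc at a new one-port node that allows exactly the levels occurring at its existing port. This changes neither $\mathcal P$ nor $Y$ and preserves the hypotheses. Fix arbitrary costs $h$ and an optimal profile $x^*$, and suppose that some $y\in\mathcal P$ is cheaper. We construct a cheaper profile.

*The exchange digraph.* A *label* is a pair $\alpha=(r,a)$ with $a\neq x^*_r$. Its cost is $h_r(a)-h_r(x^*_r)$. The change from $x_r^*$ to $a$ is positive at one port of $r$ and negative at the other. We call these two occurrences the *ends* $\alpha^+$ and $\alpha^-$ of the label. A tuple at a node is identified with the set of ends in which it differs from $x^*$. A *move* is a nonempty tuple with at most one end of each sign. Repeated swaps (S) with $x^*$ partition every tuple into moves.

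Let $H$ be the digraph whose vertices are the labels and one more vertex $0$ of cost zero. It has an edge $\alpha\to\beta$ for each move $\{\alpha^-,\beta^+\}$, an edge $\alpha\to0$ for each move $\{\alpha^-\}$, and an edge $0\to\beta$ for each move $\{\beta^+\}$. At each node, take a distribution on tuples with marginals $y$ and partition its tuples into moves. This gives a circulation in $H$ with flow $y_{r,a}$ through the label $(r,a)$. Its cost is negative, so $H$ has a negative cycle.

Choose a negative cycle $C$ with the least number $n$ of labels and, if possible, passing through $0$.

*Claim 1. However the ends of the labels of $C$ are partitioned into tuples, the two ends of a two-end move of $C$ stay together.*

Refine the partition into moves, and let $C'$ be the corresponding set of edges. It enters and leaves each label of $C$ once and has the same cost as $C$. By the choice of $n$, it is a single cycle. Suppose that $C$ has an edge $\alpha\to\beta$ between labels while $C'$ has $\alpha\to\gamma$ with $\gamma\ne\beta$. Then $\gamma$ is a vertex of $C$; for $\gamma=0$ this follows from the preference for cycles through $0$.

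The edge $\alpha\to\gamma$ and the path of $C$ from $\gamma$ to $\alpha$ form a cycle that misses $\beta$. Extend it to a decomposition of the multigraph $C+C'$ into cycles. These have $2n$ labels in total, so at most one of them has $n$ labels, and such a cycle costs the same as $C$. The shorter cycles therefore have negative total cost, a contradiction.

In particular, if two tuples at a node consist of disjoint sets of moves of $C$, no swap (S) between them separates the ends of such a move.

*Claim 2. No arc $r$ carries two labels of $C$ on the same side of $x^*_r$.*

Call a label of $C$ *shadowed* if $C$ has another label on the same arc, on the same side and farther from $x^*$. Let $\alpha$ be shadowed by $\alpha'$, and let $\beta$ be a label next to $\alpha$ on $C$, in either direction. Let $x$ be the move joining them, with the end of $\alpha$ at port $i$ and the end of $\beta$ at port $j$. Let $x'$ be the move of $C$ containing the end of $\alpha'$ at $i$.

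Suppose that $\beta$ is not shadowed. In the change $x\to x'$, port $i$ continues in the direction of $\alpha$, and port $j$ moves against the direction of $\beta$. The two ends of $x$ have opposite signs, so $i$ and $j$ have the same sign in $x\to x'$. The swap at $j$ therefore leaves $i$ in place and separates the ends of $x$, contrary to Claim 1.

Thus every label next to a shadowed label is shadowed. The labels of $C$ form a path or a cycle, so all of them would be shadowed. This is impossible for the label farthest from $x^*$.

*Claim 3. No arc $r$ carries two labels of $C$ on opposite sides of $x^*_r$.*

List the labels as a path $\alpha_1\to\dots\to\alpha_n$ of $C$, and choose such a pair $\alpha_p,\alpha_q$ with $q-p>0$ least. The ends $\alpha_p^-$ and $\alpha_q^+$ lie at the same port $i$. Hence the moves
$$x=\{\alpha_p^-,\alpha_{p+1}^+\},\qquad x'=\{\alpha_{q-1}^-,\alpha_q^+\}$$
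are distinct and belong to the same node. Let $j$ be the port of $\alpha_{p+1}^+$ and $k$ the port of $\alpha_{q-1}^-$. If $j=k$, then $\alpha_{p+1},\alpha_{q-1}$ is a closer pair of the same kind, so $j\ne k$.

In $x\to x'$, the ports $j$ and $k$ are negative and $i$ is positive. A swap at $j$ alone separates the ends of $x$, and a swap at $j$ and $i$ separates the ends of $x'$. Both contradict Claim 1.

*Claim 4. At each node, every union of moves of $C$ is a tuple.*

By Claims 2 and 3, different moves of $C$ use different ports. Let $x$ be a union of moves that is already known to be a tuple, and let $x'$ be one more move. Apply (S) at a port of $x'$.

If $x'$ has two ends, Claim 1 forces the swap to use both its ports, and this produces $x\cup x'$. Suppose $x'$ has one end. A second swapped port would carry an end of $x$ with the same sign as the end of $x'$. Since $C$ passes through $0$ at most once, that end belongs to a two-end move, which the swap would separate. So only one port is swapped, and again we obtain $x\cup x'$.

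By Claim 4, applying all labels of $C$ to $x^*$ gives a profile. It is cheaper than $x^*$, a contradiction. □

**Theorem 1.** *If every link of a network has $d$-exchange for the same $d$, the network is exact for all $d$-convex level costs. In particular it is sharp, and it is ideal if $d=L-1$.*

*Proof.* Let $x^*$ be an optimal profile, and suppose that $y\in\mathcal P$ is cheaper. By mixing $y$ with the indicator vector of $x^*$, we may assume that the mean of each $y_r$ differs from $x^*_r$ by less than 1. By Lemmas 1 and 2, the point $y'=(N(y_r))_r$ lies in $\mathcal P$ and is still cheaper than $x^*$.

Let $W_r$ be the smallest interval containing the support of $y'_r$. It has length at most $d$. Its endpoints are integers and it contains the mean, so it contains $x^*_r$. Restrict all links to these intervals. The restricted network has the profile $x^*$, its coupling contains $y'$, and it satisfies the hypotheses of Lemma 3. So $y'$ is a mixture of profiles, one of which is cheaper than $x^*$. □

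For completeness we record the known case of sublattices [3], with the co-monotone argument of [1, Prop. 1].

**Proposition 1.** *A network whose links are sublattices is ideal.*

*Proof.* Let $y\in\mathcal P$. At each node, maximize the expectation of $(\sum_ix_i)^2$ over the distributions on the link with marginals $y$. Replacing two incomparable tuples by their meet and join keeps the marginals and raises this expectation, so the support is a chain. The distribution is therefore the co-monotone one. Giving every arc the $U$-quantile of $y_r$, for one uniform variable $U$, yields almost surely a profile, with marginals $y$. □

**Example 1.** Bands have $d$-exchange for every $d$. If both levels move in the same direction in $x\to x'$, take both steps. Otherwise take only the requested step. Truncation to $[-d,d]$ is monotone and 1-Lipschitz, so in either case $b-a$ stays between its values at $x$ and $x'$.

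**Example 2** (Vehicles of capacity $d$). Let $\psi_i(a)=\lceil(a+c_i)/d\rceil$ for integer offsets $c_i$, and let $B$ be a set of integer vectors with 1-exchange. If it is nonempty, the link $R=\{x:\psi(x)\in B\}$ is gap-free and has $d$-exchange. Indeed, a step at $i$ leaves $\psi_i$ unchanged when $\psi_i(x_i)=\psi_i(x'_i)$, and otherwise moves it one unit towards $\psi_i(x_i')$. So the partner can be taken from $B$.

For instance, some nodes may conserve vehicles,
$$\sum_{\text{in}}\lceil \ell_r/d\rceil=\sum_{\text{out}}\lceil \ell_r/d\rceil,$$
while others restrict the change in load by a band. Theorem 1 gives exactness for any convex cost in the load plus any convex cost in the number of vehicles.

Such links lie outside the usual classes of discrete convex sets. With two out-ports and $L=4$, the link $\lceil a/2\rceil+\lceil b/2\rceil\le3$ contains $(2,4)$ and $(4,2)$ but not $(3,3)$. Its convex hull in the counts gives the bound 0 for the cost $|a-3|+|b-3|$, whereas the level formulation gives the optimum 1.

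## 4. Necessity: the complete list

Let $\mathcal K$ be a convex cone of functions on $\Lambda$ that contains all convex functions. In Lemmas 4–6 we assume that:

- $\Gamma$ contains all bands and is closed under reversal;
- every network over $\Gamma$ is exact for all costs in $\mathcal K$;
- some link of $\Gamma$ is not a sublattice.

A link is *realized* if it is the projection of the set of optimal profiles of a network over $\Gamma$, with costs in $\mathcal K$, onto some of its loose arcs. Each of these arcs keeps the type of its port. The reverse of a realized link is realized.

Realized links may themselves be used as nodes in a realization: substitute their networks and multiply the costs of those networks by a large factor. Likewise, we may confine any arcs to intervals, provided a profile remains, by charging a large multiple of the distance to the interval.

A *switch* is a realized link with exactly two tuples. We project away the ports in which they agree. The *length* of a port is the difference between its two levels.

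A port of a switch with levels $\{a,a+s\}$ can be *converted* to any pair $\{b,b+t\}\subseteq\Lambda$ with $1\le t\le s$. Attach a band requiring that the new level minus the old one lie in $[b+t-a-s,\ b-a]$, and confine the new level to $[b,b+t]$. Then $a$ forces $b$, and $a+s$ forces $b+t$. The type of the port is unchanged.

**Lemma 4.** *The change between the two tuples of any switch is elementary.*

*Proof.* First, no switch has an in-port and an out-port whose levels move in opposite directions. Otherwise, projection and conversion realize $\{(1;2),(2;1)\}$, with in-level $a$ and out-level $b$. Close its realizing network through the band $a\ge b$. Normalize the realizing costs to have minimum 0, multiply them by a large factor, and add the cost $a$. The optimal profiles have $(a;b)=(2;1)$ and cost 2.

Now average two optimal profiles of the realizing network, one for each tuple. Both $a$ and $b$ become uniform on $\{1,2\}$, and the band admits these marginals by coupling them as $a=b$. This point of $\mathcal P$ costs $3/2$, which contradicts exactness.

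Next, take $R\in\Gamma$ and $x,x'\in R$ with $x\wedge x'\notin R$; the case of a missing join is symmetric. Let $B$ be the part of $R$ in the box $[x\wedge x',x\vee x']$, and let $z$ be a vertex of $\operatorname{conv}B$ with least coordinate sum. For some $i$ we have $z_i>\min\{x_i,x'_i\}$. So an edge of $\operatorname{conv}B$ at $z$ decreases coordinate $i$. As it does not decrease the sum, it increases another coordinate.

Expose this edge by a linear cost, and use intervals to keep only $z$ and the next point of $B$ on it. This realizes a switch in which two ports move in opposite directions. By the first part, these ports have the same type. After projection, conversion and possibly reversal, we have realized $\{(1,2),(2,1)\}$ on two in-ports.

Finally, suppose a switch has two ports of the same sign. By the first part, they have the same type and move in the same direction. So we can realize $\{(1,1),(2,2)\}$ on two out-ports. Join one of these to an in-port of $\{(1,2),(2,1)\}$. The remaining in-port and out-port move in opposite directions, which is impossible. □

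Let $d$ be the greatest length of a port in any switch with two ports. The equality band shows that $d$ exists, and $1\le d\le L-1$. Take a switch attaining $d$ and join it to its reverse along the other port. This realizes equality on a pair $\{a,a+d\}$, with one in-port and one out-port. By conversion, equality on any pair $\{b,b+t\}$ with $1\le t\le d$ is realized. We call these links *filters*.

**Lemma 5.** *Let $S$ be realized, let $x,x'\in S$, and let $1\le t\le\min\{d,|x'_i-x_i|\}$. Then the box spanned by $x$ and $x'$ contains a tuple $z\in S$ such that $x\to z$ is elementary, $|z_i-x_i|\ge t$, and $|z_j-x_j|\le d$ for all $j\ne i$.*

*Proof.* Assume $x'_i>x_i$; the other case is symmetric. Confine the tuple $z$ of $S$ to the box. Attach to port $i$ a band and a filter that impose
$$z_i\ge\tau,\qquad \tau\in\{x_i,x_i+t\},$$
where $\tau$ is the level of a new loose arc of the same type as $i$.

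Choose positive weights $w_j$ so that $w(z)=\sum_{j\ne i}w_j|z_j-x_j|$ distinguishes points of the box that differ outside $i$. Let $\hat z$ minimize $w$ among the tuples of $S$ in the box with $z_i\ge x_i+t$. One such tuple is $x'$. The separable convex cost
$$w(z)-w(\hat z)\,(\tau-x_i)/t$$
is nonnegative on profiles. It vanishes exactly when $\tau=x_i$ and $z$ agrees with $x$ outside $i$, or $\tau=x_i+t$ and $z$ agrees with $\hat z$ outside $i$.

Projecting onto $\tau$ and the ports other than $i$ therefore gives a switch. By Lemma 4 and the definition of $d$, the tuple $\hat z$ has the required properties. □

**Lemma 6.** *Let $R\in\Gamma$. Then (1) holds for all $x,x'\in R$ with $\|x-x'\|_\infty\le d$. If $R$ is gap-free, it has $d$-exchange.*

*Proof.* If $\|x-x'\|_\infty\le d$, filters and intervals realize $S=R\cap\prod_j\{x_j,x'_j\}$. Lemma 5 applied to $S$ gives (1).

Now let $R$ be gap-free and $x,x'\in R$ arbitrary. Let $Q$ be the box spanned by $x$ and $x+\delta$. We first show:

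$(*)$ For each $i$ with $\delta_i\ne0$ there is $z^i\in R\cap Q$ such that $x\to z^i$ is elementary and $z^i_i=x_i+\delta_i$.

Take $z$ from Lemma 5 with $t=|\delta_i|$. If $z$ differs from $x$ only at $i$, gap-freeness gives $x+\delta_ie_i\in R$. Otherwise $z$ differs from $x$ at one more port $j$, with $|z_j-x_j|\le d$. Apply Lemma 5 to $x,z$ at port $j$ with $t=|z_j-x_j|$. The resulting tuple $z'$ agrees with $z$ outside $i$ and satisfies
$$|z'_i-x_i|\le\min\{d,|x'_i-x_i|\}=|\delta_i|.$$
Thus $x_i+\delta_i$ lies between $z'_i$ and $z_i$, and gap-freeness proves $(*)$.

Fix $i$. The tuple $z^i$ already proves (1) unless it moves a second port $j$ by less than its full step $\delta_j$. In that case consider $z^j$. Besides $j$, it moves at most one port $k$, which has the same sign as $i$. Both $z^i$ and $z^j$ lie in $Q$, so the first statement lets us exchange from $z^i$ towards $z^j$ at $j$.

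In this change, port $i$ stays fixed or moves back towards $x_i$, so it cannot be the partner. We obtain $v\in R\cap Q$ with
$$v_i=x_i+\delta_i,\qquad v_j=x_j+\delta_j,$$
which agrees with $x$ outside $i,j,k$. Finally, exchange from $x$ towards $v$ at $i$. The only possible partner is $j$, and (1) follows. □

**Theorem 2.** *Let $\Gamma$ be a family of links on $\{1,\dots,L\}$ that contains all bands and is closed under reversal.*

*(a) $\Gamma$ is ideal if and only if all its links are sublattices or all have $(L-1)$-exchange.*

*(b) If its links are gap-free, $\Gamma$ is sharp if and only if all its links are sublattices or, for some $d\in\{1,\dots,L-1\}$, all have $d$-exchange.*

*(c) Suppose instead that blocks may close, so that the levels are $\{0,\dots,L\}$. If $\Gamma$ contains all bands on these levels and is closed under reversal, then it is sharp if and only if it is ideal.*

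*Proof.* Sufficiency in (a) and (b) follows from Theorem 1 and Proposition 1. For necessity, we may assume that some link is not a sublattice.

(b) Apply Lemma 6 with $\mathcal K$ the cone of convex functions. The number $d$ depends only on $\Gamma$.

(a) Let $\mathcal K$ contain all functions. A suitable cost restricts the equality band to $\{1,L\}$, so $d=L-1$. The first statement of Lemma 6 now covers all pairs of tuples.

(c) By [1, Lemma 2 and Thm. 2], sharpness now means exactness for the costs that are convex on $\{1,\dots,L\}$ and arbitrary at $0$. These form a cone that contains all convex functions on $\{0,\dots,L\}$. Our arguments use only that the levels form an interval, so they apply. The cost with $h(0)=0$ and $h(a)=L-a$ for $a\ge1$ restricts the equality band to $\{0,L\}$. Hence $d=L$, and all links have $L$-exchange by the first statement of Lemma 6. Theorem 1, for $L+1$ levels, shows that $\Gamma$ is ideal. The converse is immediate. □

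## 5. Consequences: maximal families, count relations and prices

**Corollary 1.** *Consider the families of gap-free links on $\{1,\dots,L\}$ that contain all bands and are closed under reversal. Exactly $L$ of them are maximal sharp families, and exactly two of these are ideal. For a finite family of this kind, given by lists of tuples, sharpness and ideality can be decided in polynomial time.*

*Proof.* By Theorem 2 and Example 1, the candidates are the gap-free sublattices and, for each $1\le d\le L-1$, the gap-free links with $d$-exchange. We give a link in each class that belongs to no other.

Equality on two out-ports is a sublattice and has $d$-exchange for no $d$. The link $\{(1,L),(L,1)\}$ on two out-ports belongs only to the class $d=L-1$. For $d\le L-2$, put $\psi(a)=\lceil(a-1)/d\rceil$ and
$$V_d=\{(a;b,c):\psi(a)=\psi(b)+\psi(c)\}.$$
This link has $d$-exchange by Example 2. It is not a sublattice, since it contains $(2;2,1)$ and $(2;1,2)$ but not their meet. For a step length greater than $d$, exchange fails from $(1;1,1)$ towards $(d+2;2,2)$ at port $a$. For a step length less than $d$, it fails from $(2;2,1)$ towards $(d+2;2,2)$ at port $c$.

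So the $L$ classes are incomparable, and Theorem 2(a) identifies the two ideal ones. The sublattice condition and (1) can be checked over all pairs of tuples, all pairs of ports and all $d<L$. □

The next corollary needs no assumption on gaps.

**Corollary 2.** *Let $\Gamma$ be a family of links on $\{1,\dots,L\}$ that contains all bands and is closed under reversal.*

*(a) Suppose $L\ge4$ and $\Gamma$ contains the count relation $\{(a,b;c):a+b=c\}$. Then $\Gamma$ is not ideal, and it is sharp if and only if all its links have 1-exchange.*

*(b) Suppose $\Gamma$ contains the copy link $\{(a;b,c):a=b=c\}$. Then $\Gamma$ is sharp if and only if all its links are sublattices, in which case it is ideal.*

*Proof.* (a) The count relation is not a sublattice. For $d\ge2$, exchange fails from $(1,1;2)$ towards $(2,2;4)$ at port $c$. By Theorems 1 and 2, it remains to show that the links of a sharp $\Gamma$ are gap-free.

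A gap yields, by confining ports to intervals, a one-port switch of length at least 2. After conversion and possibly reversal, it is an in-port with levels $\{2,4\}$. Join it to $c$ and confine $a,b$ to $\{1,2\}$. This realizes $\{(1,1),(2,2)\}$ on two in-ports, contrary to Lemma 4.

(b) The copy link realizes $\{(1,1),(2,2)\}$ on two out-ports. If $\Gamma$ is sharp, Lemma 4 therefore excludes any link that is not a sublattice. Proposition 1 gives the converse. □

A copy link lets one block enter any number of links. In the presence of bands, the gain from asking only for sharpness thus depends on each block lying in at most two links.

**Corollary 3.** *Consider a network without loose arcs whose links have $d$-exchange. Let $x^*$ be an optimal profile for $d$-convex costs $h$. There are prices*
$$p_r(a)=\lambda_ra+\pi_r(a\bmod d)$$
*such that, at every node, the tuple of $x^*$ minimizes over the link the function*
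$$\sum_{\text{out-ports }i}(h_{r(i)}+p_{r(i)})(x_i)-\sum_{\text{in-ports }i}p_{r(i)}(x_i),$$
*where $r(i)$ is the arc at port $i$.*

*Proof.* Consider the linear program that chooses a distribution on each link, charges $h_r$ at the out-port of $r$, and requires only that the two marginals on each arc be equivalent. By Lemmas 1 and 2, applying $N$ to the marginals turns any feasible solution into a point of $\mathcal P$ of no greater cost. By Theorem 1, $x^*$ is therefore optimal for this program. The multipliers of the mean and residue constraints give the prices. □

The proof also shows that the two ends of an arc need only agree on $d$ independent linear statistics, whatever the number of levels.

## 6. Conclusion

When open blocks are the arcs of a digraph, sharpness admits more links than sublattices and generalized polymatroids. Each step length $d$ gives its own sharp family. For gap-free families that contain the bands and are closed under reversal, these and the sublattices are all the possibilities. Ideal formulations, and formulations with a closed level covered by the bands, retain only the sublattices and the largest step length.

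The classification leaves open families without bands or without reversal, and sharp families whose links have gaps, outside the cases of Corollary 2. It would also be useful to have an inequality description of $Y(R)$ for links with $d$-exchange, since the description by tuples grows exponentially with the degree of the node.

## References

[1] M. S. Anjum, When does linking disjunctive blocks preserve exactness?, manuscript.

[2] J. P. Vielma, Mixed integer linear programming formulation techniques, SIAM Rev. 57 (2015) 3–57.

[3] T. Werner, A linear programming approach to max-sum problem: A review, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 1165–1179.

[4] E. L. Lawler, C. U. Martel, Computing maximal "polymatroidal" network flows, Math. Oper. Res. 7 (1982) 334–347.

[5] A. Frank, É. Tardos, Generalized polymatroids and submodular flows, Math. Program. 42 (1988) 489–563.

[6] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.

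[7] A. Frank, T. Király, J. Pap, D. Pritchard, Characterizing and recognizing generalized polymatroids, Math. Program. 146 (2014) 245–273.

[8] V. I. Danilov, G. A. Koshevoy, Discrete convexity and unimodularity I, Adv. Math. 189 (2004) 301–324.

[9] E. Baldwin, P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, Econometrica 87 (2019) 867–932.

[10] J. W. Hatfield, S. D. Kominers, A. Nichifor, M. Ostrovsky, A. Westkamp, Stability and competitive equilibrium in trading networks, J. Polit. Econ. 121 (2013) 966–1005.

[11] M. Rostek, N. Yoder, Matching with complementary contracts, Econometrica 88 (2020) 1793–1827.

[12] A. S. Kelso, V. P. Crawford, Job matching, coalition formation, and gross substitutes, Econometrica 50 (1982) 1483–1504.

[13] V. Kolmogorov, J. Thapper, S. Živný, The power of linear programming for general-valued CSPs, SIAM J. Comput. 44 (2015) 1–36.

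[14] T. Feder, Fanout limitations on constraint systems, Theoret. Comput. Sci. 255 (2001) 281–293.

[15] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.

[16] A. Bouchet, W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, SIAM J. Discrete Math. 8 (1995) 17–32.

[17] W. T. Huh, G. Janakiraman, On optimal policies for inventory systems with batch ordering, Oper. Res. 60 (2012) 797–802.

[18] K. Ligthart, Value functions of separable convex integer programs are periodically convex, preprint, arXiv:2606.30330 (2026).

[19] É. Tardos, Generalized matroids and supermodular colourings, in: L. Lovász, A. Recski (Eds.), Matroid Theory, North-Holland, Amsterdam, 1985, pp. 359–382.

[20] K. Murota, A. Shioura, M-convex function on generalized polymatroid, Math. Oper. Res. 24 (1999) 95–105.
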